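# Which rays inherit the error bound of a convex-along-rays function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb R^n\to\mathbb R$ be a continuous convex-along-rays function with a Lipschitz global error bound. We ask on which rays the restriction of $f$ also has such a bound. For $n=2$, this happens on almost every ray that meets the solution set. For $n\ge3$, we construct a Lipschitz $f$ for which every ray meets the solution set and no ray has even a Hölderian error bound. When every ray meets the solution set, the possible sets of inheriting directions are exactly the $F_\sigma$ sets of full measure if $n=2$, and all $F_\sigma$ sets if $n\ge3$. When $f(0)\le0$, the inheriting directions have Hausdorff dimension at least one, and this is sharp.

Keywords: Convex-along-rays function, Global error bound, Exceptional directions, Hausdorff dimension

2020 MSC: 49J52, 90C31, 26B25, 28A78

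## 1 Introduction

An error bound estimates the distance to the solution set of an inequality $f(x)\le0$ by the amount by which the inequality is violated. The theory starts with Hoffman's work on linear systems [4]. See [5] for convex functions and [1, 6] for lower semi-continuous (l.s.c.) functions. Convex-along-rays (CAR) functions are a basic class in abstract convexity [8], and their error bounds were studied by Bornayoun and Mohebi [2]. They showed that suitably uniform error bounds on all rays give a global error bound [2, Theorem 3.3]. In the other direction, they considered rays that are normal to the solution set [2, Theorem 3.4], and gave an example in which a ray that misses the solution set has no error bound [2, Example 3.9].

This leaves open how many of the rays that meet the solution set inherit a global error bound. We know of no earlier treatment of this question. The transfer of error bounds to the active manifold of a partly smooth function is studied in [10], but rays have no such relation to $f$. The distance to a disc loses its error bound on a ray tangent to the disc, and Sard's theorem suggests that failures of this kind are rare. We show that they are rare for continuous CAR functions on the plane, and that in higher dimensions they can occur on every ray.

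Several earlier ideas are used. The planar proof adapts Rifford's observation that, at almost every point, a continuous function of one variable is differentiable or has local minimizers arbitrarily nearby [7, Proposition 2.8]. The main construction combines series of Takagi type [9] with the classical duality of planar spanning trees. To prescribe a null set of directions, we use the classical construction of an infinite derivative on a null $G_\delta$ set (compare [11]). A sharp lower bound of one for a Hausdorff dimension also appears, for a different problem, in [3].

Section 2 fixes the notation. Section 3 proves the two positive results. Section 4 constructs, for $n\ge3$, Lipschitz functions with no inheriting rays or with very few. Section 5 characterizes the sets of inheriting directions of continuous functions whose solution set meets every ray, and shows that the planar theorem fails for l.s.c. functions.

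## 2 Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\Sigma$ is the unit sphere of $\mathbb R^n$, and $\mathcal H^1$ is one-dimensional Hausdorff measure. We write $r_+=\max\{r,0\}$, and $d_S$ for the distance to a set $S$.

**Definition 2.1.** A function $f:\mathbb R^n\to\mathbb R$ is *CAR* if $f_u(t)=f(tu)$ is convex on $[0,\infty)$ for every $u\in\Sigma$. It has a *global error bound* with constant $\mu>0$ if $S=\{x:f(x)\le0\}$ is non-empty and $d_S\le\mu f_+$ on $\mathbb R^n$.

**Definition 2.2.** Put $S_u=\{t\ge0:tu\in S\}$ and $D_f=\{u\in\Sigma:S_u\neq\emptyset\}$. Let
$$G_f(\mu)=\{u\in D_f: d_{S_u}(t)\le\mu f_+(tu)\ \text{ for all } t\ge0\},\qquad G_f=\bigcup_{\mu>0}G_f(\mu).$$
The elements of $G_f$ are the *inheriting directions*.

Let $f$ be l.s.c. and CAR, and let $u\in D_f$. Then $S_u$ is a closed interval with endpoints $a(u)\le b(u)\le+\infty$. Define
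$$\sigma^+(u)=\lim_{s\downarrow0}\frac{f_+((b(u)+s)u)}{s},\qquad \sigma^-(u)=\lim_{s\downarrow0}\frac{f_+((a(u)-s)u)}{s},$$
with $\sigma^+(u)=+\infty$ if $b(u)=+\infty$, and $\sigma^-(u)=+\infty$ if $a(u)=0$. By convexity, both quotients are non-decreasing in $s$. Hence, as in [2, Theorem 3.1],
$$u\in G_f(\mu)\iff\min\{\sigma^+(u),\sigma^-(u)\}\ge1/\mu. \tag{2.1}$$

## 3 Error bounds on rays for continuous CAR functions

In this section, $f$ is a continuous CAR function with a global error bound with constant $\mu$. We use the closed set $\tilde S=\{(u,t)\in\Sigma\times[0,\infty):tu\in S\}$.

**Lemma 3.1.** Each $G_f(\nu)$ is closed. Consequently, $G_f$ is an $F_\sigma$ set.

**Proof.** Let $u_j\in G_f(\nu)$ converge to $u$, and let $t\ge0$. Choose $t_j\in S_{u_j}$ with $|t_j-t|\le\nu f_+(tu_j)$. The sequence $(t_j)$ is bounded. Any cluster point $t'$ lies in $S_u$ and satisfies $|t'-t|\le\nu f_+(tu)$. $\square$

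The next lemma replaces the normality assumption of [2, Theorem 3.4] by a one-sided Lipschitz condition.

**Lemma 3.2.** Let $(u,t_0)\in\tilde S$.

(i) Let $t_0>0$, $\varepsilon\in\{-1,1\}$ and $L\ge0$. Suppose that $\varepsilon(t-t_0)\le L\|v-u\|$ for all $(v,t)\in\tilde S$ near $(u,t_0)$. Then
$$f_+((t_0+\varepsilon s)u)\ge\frac{s}{\mu(1+2L/t_0)}\quad\text{whenever } s\ge0 \text{ and } t_0+\varepsilon s\ge0 .$$

(ii) Let $t_0=0$. Suppose that $t=0$ for all $(v,t)\in\tilde S$ near $(u,0)$. Then $u\in G_f$.

**Proof.** (i) For small $s>0$, put $x=(t_0+\varepsilon s)u$ and $d=d_S(x)\le s$. Let $tv$, with $v\in\Sigma$ and $t>0$, be a nearest point of $S$ to $x$. Then $|t-\|x\||\le d$ and $\|v-u\|\le2d/\|x\|$. Therefore
$$s-d\le\varepsilon(t-t_0)\le2Ld/\|x\|,$$
and so $s\le\mu(1+2L/\|x\|)f_+(x)$. Let $s\downarrow0$, and use the monotonicity of the difference quotients of $(f_u)_+$.

(ii) Here $S_u=\{0\}$. Near the origin, $S\setminus\{0\}$ misses an open cone about $u$. Thus $d_S(su)\ge\kappa s$ for some $\kappa>0$ and all small $s$, which gives $\sigma^+(u)\ge\kappa/\mu$. $\square$

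**Theorem 3.1.** Let $f:\mathbb R^2\to\mathbb R$ be a continuous CAR function with a global error bound. Then $\mathcal H^1(D_f\setminus G_f)=0$.

**Proof.** For $\varepsilon=\pm1$, let $K^\varepsilon$ be the set of all $(u,t)\in\tilde S$ such that $f_+((t+\varepsilon s)u)\ge s/\mu$ whenever $s>0$ and $t+\varepsilon s>0$. These sets are closed because $f$ is continuous.

Suppose that $\sigma^+(u)=0$. Then $(u,b(u))\notin K^{1}$. Hence there are rationals $c<b(u)<d$ and an open arc $I\ni u$, taken from a fixed countable basis, such that
$$(I\times[c,d])\cap K^{1}=\emptyset,\qquad(I\times\{d\})\cap\tilde S=\emptyset .$$
We show that the directions $u$ associated with one triple $(I,c,d)$ form a null set. Define the upper semi-continuous function
$$\beta(v)=\max\big(\{c_+\}\cup(S_v\cap[c,d])\big),\qquad v\in I.$$
Then $\beta<d$. If $v$ were a local maximizer with $\beta(v)>c_+$, Lemma 3.2(i) with $L=0$ would give $(v,\beta(v))\in K^1$, which is impossible. So on every compact subarc, $\beta$ attains its maximum at an endpoint. In other words, $\beta$ is quasiconvex. It follows that $I$ splits into at most two arcs on which $\beta$ is monotone, and that $\{\beta=c_+\}$ is connected. In particular, $\beta$ is differentiable almost everywhere.

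For the directions under consideration, $\beta(u)=b(u)$. If $b(u)>0$, then $\beta$ is not differentiable at $u$, by Lemma 3.2(i). If $b(u)=0$, then $c_+=0$, and by Lemma 3.2(ii), $u$ is one of the at most two endpoints of $\{\beta=0\}$. Thus $\{\sigma^+=0\}$ is null.

If $\sigma^-(u)=0$, choose $0<c<a(u)<d$ and $I\ni u$ so that $I\times[c,d]$ misses $K^{-1}$ and $I\times\{c\}$ misses $\tilde S$. The same argument, with $\varepsilon=-1$, applies to $\beta(v)=-\min(\{d\}\cup(S_v\cap[c,d]))$. It shows that $\beta$ is quasiconvex and is not differentiable at $u$. So $\{\sigma^-=0\}$ is null, and (2.1) completes the proof. $\square$

In any dimension, feasibility of the origin forces some inheritance.

**Theorem 3.2.** Let $f:\mathbb R^n\to\mathbb R$ be a continuous CAR function with a global error bound, and let $f(0)\le0$. Then $\mathcal H^1(G_f\cap U)>0$ for every non-empty open set $U\subseteq\Sigma$.

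**Proof.** Here $a\equiv0$. The function $b$ is upper semi-continuous, since $\{b\ge t\}=\{u:tu\in S\}$ for $t\ge0$.

Suppose that $\mathcal H^1(G_f\cap U)=0$. By Lemma 3.1, $V=U\setminus G_f(\mu)$ is non-empty and open. By (2.1) and Lemma 3.2(i), $b$ is finite on $V$ and has no local maximizer in $V$ with positive value. By Lemma 3.2(ii), $b$ does not vanish identically on $V$.

Choose $u_0\in V$ with $b(u_0)>0$, and $r_0>0$ such that $\{v\in\Sigma:\|v-u_0\|\le r_0\}\subseteq V$. For $0<r<r_0$, let $u_r$ attain
$$M(r)=\max\{b(v):\|v-u_0\|\le r\}.$$
Since $u_r$ is not a local maximizer of $b$, we have $\|u_r-u_0\|=r$. The monotone function $M$ is differentiable at almost every $r$. For such $r$, there is $L$ such that
$$b(v)\le M(r+\|v-u_r\|)\le b(u_r)+L\|v-u_r\|$$
for $v$ near $u_r$. By Lemma 3.2(i), $u_r\in G_f$. Thus the image of $G_f\cap U$ under the 1-Lipschitz map $v\mapsto\|v-u_0\|$ contains almost all of $(0,r_0)$, a contradiction. $\square$

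## 4 Loss of error bounds on rays in higher dimensions

The functions of this section are built from suprema of functions that are affine along rays. The idea is to make the boundary of $S$ infinitely steep off a dense union of segments. Along these segments there remain short routes to $S$, which give the global error bound.

Let $m\ge2$, and equip $X=[0,1]^m$ with the $\ell^1$ norm $|\cdot|$. Put $A=25m$ and $C=A^{m+2}$. Fix odd integers $N_k\ge3C$, $k\ge0$, and set $\delta_0=1$ and $\delta_{k+1}=\delta_k/N_k$. Let $\Gamma_k$ be the cubical grid of mesh $\delta_k$ in $X$. Its edges and cells are taken to be closed.

**Definition 4.1.** A *network* is a sequence $(T_k,p_k)_{k\ge0}$ with the following properties.

(N1) $T_k$ is a union of vertices and edges of $\Gamma_k$ that meets every cell, and $T_k\subseteq T_{k+1}$.

(N2) $p_k:X\to[0,\infty)$ is 1-Lipschitz, and its zero set is $T_k$.

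(N3) Each point of $T_{k+1}$ is joined to $T_k$ by a polygonal path in $T_{k+1}$ along which $p_k$ decreases at rate at least $1/4$ per unit length.

Put $w_0=1$ and $w_k=2^{-k}/(m\delta_k)$ for $k\ge1$. Then $w_k\ge9w_{k-1}$, so $\sum_{j<k}w_j\le w_k/8$. Given a network, define $g_0=0$ and
$$g_k=\sum_{j=1}^kw_jp_j,\qquad g=\lim_k g_k,\qquad F(y,s)=\sup_{k\ge0}\frac{(s+g_k(y))_+}{w_k}\quad(y\in X,\ s\in\mathbb R).$$
Since $0\le w_jp_j\le2^{-j}$ for $j\ge1$, the function $g$ is continuous and $0\le g\le1$. Also, $g_k$ is $2w_k$-Lipschitz, and $g=g_k$ on $T_{k+1}$. Hence $F$ is 2-Lipschitz in $y$, and is convex and 1-Lipschitz in $s$. It vanishes exactly when $s+g(y)\le0$, and $F(y,s)=s$ for $s\ge1/2$.

For $k\ge1$, put $h_k=g-g_{k-1}$. The definition of $F$ gives
$$w_kp_k(y)\le h_k(y)\le2^{1-k},\qquad F\big(y,h_k(y)-g(y)\big)\le h_k(y)/w_k , \tag{4.1}$$
because the terms of index less than $k$ vanish at $s=-g_{k-1}(y)$.

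**Lemma 4.1.** If $F(y,s)=r>0$, then there is $y'\in X$ with $|y'-y|\le Cr$ and $s+g(y')\le Cr$.

**Proof.** For $k\ge1$, let $d_k$ be the $\ell^\infty$ distance from $y$ to $T_k$. This sequence is non-increasing, and $d_k\le\delta_k$.

We claim that $(d_k)$ takes at most $m+1$ values in $(r,Cr]$. We may assume that $d_1>r$. Let $l$ be the last index with $d_l>r$, so that $\delta_{l-1}\ge3C\delta_l>3Cr$. For $k<l$, the set $T_k$ is a finite union of points and axis-parallel segments with endpoints in $\delta_{l-1}\mathbb Z^m$. Hence $d_k=|y_i-c|$ for some $i$ and some $c\in\delta_{l-1}\mathbb Z$. For each $i$, at most one such $c$ is within $Cr$ of $y_i$. Counting $d_l$ as well proves the claim.

Consequently, for some $R\in\{r,Ar,\dots,A^{m+1}r\}$, no $d_k$ lies in $(R,AR]$. Let $k\ge0$ be the first index with $d_{k+1}\le R$, and take $z\in T_{k+1}$ within $\ell^\infty$ distance $R$ of $y$. Then $|z-y|\le mR$ and
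$$s+g(z)=s+g_k(z)\le w_kr+2mw_kR\le3mw_kR .$$
If $k=0$, take $y'=z$.

If $k\ge1$, then $d_k>AR$. So the path from $z$ to $T_k$ given by (N3) has length at least $(A-1)R\ge24mR$. Along it, $g=g_k$ decreases at rate at least $w_k/4-w_k/8=w_k/8$. The point $y'$ reached after length $24mR$ therefore satisfies $s+g(y')\le0$ and $|y'-y|\le25mR\le Cr$. $\square$

We now pass from the cube to the sphere. Let $m\le n-1$. The map
$$u\mapsto\big(|u_1|,\dots,|u_m|,\|(u_{m+1},\dots,u_n)\|\big)$$
is 1-Lipschitz from $\Sigma$ onto the non-negative part $\Delta$ of the unit sphere of $\mathbb R^{m+1}$. Every $u$ lies in the image of an isometric right inverse of this map, obtained by fixing the signs and the direction of the last block. By central projection, $\Delta$ is bi-Lipschitz homeomorphic to a simplex, and hence to $X$. Composing, we obtain a Lipschitz map $\Pi:\Sigma\to X$ and a constant $L$ such that
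$$\text{for all } u\in\Sigma,\ y'\in X\ \text{ there is } u'\in\Pi^{-1}(y')\ \text{ with }\ \|u'-u\|\le L|y'-\Pi u|. \tag{4.2}$$
If $m=n-1$, then $\Pi$ is bi-Lipschitz on the part of $\Sigma$ in each closed orthant.

**Lemma 4.2.** Let $F$ and $F'$ come from two networks, possibly equal. For $u\in\Sigma$ and $t\ge0$, put
$$\Phi(tu)=F(\Pi u,t-4),\qquad\Psi(tu)=F'(\Pi u,1-t).$$
Then $\Phi$ and $\Phi+\Psi$ are non-negative Lipschitz CAR functions with global error bounds. Their solution sets are $\{tu:0\le t\le b(u)\}$ and $\{tu:a(u)\le t\le b(u)\}$, respectively, where $a=1+g'\circ\Pi$ and $b=4-g\circ\Pi$.

**Proof.** We have $\Phi(x)=0$ for $\|x\|\le3$. Also, $\Psi(x)=1-\|x\|$ for $\|x\|\le1/2$, and $\Psi(x)=0$ for $\|x\|\ge2$. Since $x\mapsto x/\|x\|$ is Lipschitz on $\{\|x\|\ge1/2\}$, both functions are well defined and Lipschitz. They are CAR and have the stated solution sets by the properties of $F$ and $F'$.

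Let $r=\Phi(tu)>0$. Lemma 4.1 and (4.2) give $u'$ with $\|u'-u\|\le LCr$ and $t\le b(u')+Cr$. Put $t'=\min\{t,b(u')\}\in[3,4]$. Both $\Phi$ and $\Psi$ vanish at $t'u'$, and
$$\|tu-t'u'\|\le|t-t'|+t'\|u-u'\|\le(1+4L)Cr .$$
If $r=\Psi(tu)>0$, we obtain in the same way $u'$ with $a(u')\le t+Cr$. The same conclusions then hold with $t'=\max\{t,a(u')\}\in[1,2]$. $\square$

By (2.1), an inheriting ray needs positive slopes at both ends of $S_u$. The next lemma gives two networks that stay apart at every scale, so that each ray fails at one end at least.

**Lemma 4.3.** For $m=2$, there are networks $(T_k,p_k)$ and $(T'_k,p'_k)$ such that $p_k+p'_k\ge\delta_k$ on $X$ for every $k$.

**Proof.** Call a vertex $\delta_k(i,j)$ of $\Gamma_k$ *pure* if $i\equiv j\pmod 2$, and *mixed* otherwise. Each edge has one pure endpoint. We colour the vertices inductively so that even-even vertices are red and odd-odd vertices are blue. The set $T_k$ consists of the red vertices and the edges with two red endpoints. The set $T_k'$ is defined likewise with blue. Both sets meet every cell. At level $0$, let $(1,0)$ be red and $(0,1)$ be blue.

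*Step 1: refinement.* Fix a cell of $\Gamma_k$, and write $N=N_k$ and $\delta=\delta_k$. If both mixed corners are red, exchange the roles of the two colours, and of the two networks, in all that follows for this cell. We may then choose affine coordinates $(\xi,\eta)\in[0,1]^2$ on the cell such that $(0,0)$ is the red pure corner, $(1,1)$ is the blue pure corner, and $(0,1)$ is blue. Index the vertices of $\Gamma_{k+1}$ in the cell by $(i,j)=(N\xi,N\eta)$.

- *Type I: the corner $(1,0)$ is red.* Colour $(i,j)$ red if $j=0$, or if $i$ is even and $j<N$.
- *Type II: the corner $(1,0)$ is blue.* Colour $(i,j)$ red if $i,j<N$ and either ($j$ is even and $i\ge j$) or ($i$ is even and $j\ge i-1$).

All other vertices are blue. Since $N$ is odd, the pure vertices of $\Gamma_{k+1}$ receive the required colours. The corners keep their colours, and each new vertex on a side gets the colour of the pure endpoint of that side. Hence adjacent cells agree, $T_k\subseteq T_{k+1}$ and $T_k'\subseteq T'_{k+1}$. This proves (N1).

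*Step 2: the functions.* On a cell of type I, put $p_k=\delta\eta$ and $p_k'=\delta(1-\eta)$. On a cell of type II, put
$$p_k=\delta\max\{\xi,\eta,\psi\},\qquad p_k'=\delta\min\{1-\xi,1-\eta\},\qquad\text{where }\ \psi=\min\Big\{\xi+\eta,\frac{2+\xi+\eta}{4}\Big\}.$$
On each side, $p_k$ interpolates affinely between the value $0$ at red corners and $\delta$ at blue corners. The same holds for $p'_k$ with the colours exchanged. So the definitions agree on common sides. The resulting functions are 1-Lipschitz and have zero sets $T_k$ and $T_k'$, which is (N2). Clearly $p_k+p_k'\ge\delta$.

*Step 3: the paths.* In type I, the new red edges form the even columns, which run down to the side $\eta=0$. The new blue edges form the odd columns, which run up to the side $\eta=1$. The corresponding function decreases at rate $1$ along each.

In type II, the blue set consists of the two old blue sides and, in the coordinates $(i,j)$, the segments
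$$\{i\}\times[i,N],\qquad[j+2,N]\times\{j\}\qquad(i,j\text{ odd and less than }N).$$
Moving up the former, or right along the latter, decreases $p'_k$ at rate $1$ until $T_k'$ is reached. The red set consists of the segments
$$[j,N-1]\times\{j\},\qquad\{i\}\times[(i-2)_+,N-1]\qquad(i,j\text{ even}).$$
Moving left along the former and down the latter leads from any red point to $(0,0)$. On the horizontal segments $\eta\le\xi$, so $p_k=\delta\max\{\xi,\psi\}$. On the vertical ones $\xi-\eta\le2/N\le2(1-\xi)$. This implies $\xi\le\psi$, so $p_k=\delta\max\{\eta,\psi\}$. In both cases $p_k$ decreases at rate at least $1/4$. This proves (N3). $\square$

We can now prove the main result.

**Theorem 4.1.** Let $n\ge3$, and let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing with $\omega(r)\to0$ as $r\downarrow0$. There is a Lipschitz CAR function $f:\mathbb R^n\to[0,\infty)$ with the following properties.

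(i) $f$ has a global error bound.

(ii) $S=\{tu:u\in\Sigma,\ a(u)\le t\le b(u)\}$ for continuous functions $a:\Sigma\to[1,2]$ and $b:\Sigma\to[3,4]$.

(iii) For every $u\in\Sigma$, there are $t_k\in[0,\infty)\setminus S_u$ such that
$$d_{S_u}(t_k)\to0\qquad\text{and}\qquad\frac{\omega(f(t_ku))}{d_{S_u}(t_k)}\to0 .$$

**Proof.** Take $m=2$, and choose $N_0,N_1,\dots$ successively so large that $\omega(1/w_k)\le4^{-k}$ for all $k\ge1$. Let $f=\Phi+\Psi$ be built from the networks of Lemma 4.3. Lemma 4.2 gives (i) and (ii).

Fix $u\in\Sigma$ and $k\ge1$, and put $y=\Pi u$. If $p_k(y)\ge\delta_k/2$, let $t_k=b(u)+h_k(y)$. Otherwise $p_k'(y)\ge\delta_k/2$, and we let $t_k=a(u)-h_k'(y)\ge1$. In either case, (4.1) gives
$$2^{-k-2}\le d_{S_u}(t_k)\le2^{1-k},\qquad f(t_ku)\le1/w_k .$$
So the quotient in (iii) is at most $2^{2-k}$. $\square$

**Example 4.1.** Take $\omega(r)=1/\log(e+1/r)$ and $\omega(0)=0$. For each $\alpha>0$, the ratio $r^\alpha/\omega(r)$ is bounded on $(0,1]$. Hence, for the function of Theorem 4.1, there are no $u\in\Sigma$ and $\alpha,\mu>0$ such that $d_{S_u}\le\mu f_u^{\,\alpha}$ on a neighbourhood of $S_u$. In particular, $D_f=\Sigma$ and $G_f=\emptyset$, although $f$ lies between two positive multiples of $d_S$.

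A single network shows that Theorem 3.2 is sharp.

**Theorem 4.2.** For $n\ge3$, there is a Lipschitz CAR function $f:\mathbb R^n\to[0,\infty)$ with a global error bound such that $S$ is a compact neighbourhood of $0$ and $G_f$ is covered by countably many Lipschitz curves. In particular, $G_f$ has Hausdorff dimension one.

**Proof.** Take $m=n-1$, and let $T_0$ be the set of vertices of $X$. Given $T_k$, let $p_k$ be the $\ell^1$ distance to $T_k$. Every vertex of $\Gamma_{k+1}$ has a nearest point in $T_k$ that is also a vertex of $\Gamma_{k+1}$. Join the two by a shortest edge path, and let $T_{k+1}$ be the union of $T_k$ and these paths. Along each path $p_k$ decreases at rate $1$, so this is a network.

Let $f=\Phi$, let $u\in\Sigma$, and put $y=\Pi u$. If $y\notin\bigcup_kT_k$, then $h_k(y)>0$ for every $k$. By (4.1), $\sigma^+(u)\le1/w_k$ for every $k$, so $u\notin G_f$. Thus $G_f\subseteq\Pi^{-1}(\bigcup_kT_k)$. This set is covered by countably many Lipschitz curves, because $\Pi$ is bi-Lipschitz in each orthant. Theorem 3.2 gives the lower bound for the dimension. $\square$

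## 5 Characterization of the sets of inheriting directions

When every ray meets $S$, Lemma 3.1 and Theorem 3.1 are the only restrictions on $G_f$.

**Theorem 5.1.** For $E\subseteq\Sigma$, the following statements are equivalent.

(i) There is a continuous CAR function $f:\mathbb R^n\to\mathbb R$ with a global error bound such that $D_f=\Sigma$ and $G_f=E$.

(ii) $E$ is an $F_\sigma$ set and, if $n=2$, $\mathcal H^1(\Sigma\setminus E)=0$.

**Proof.** (i)⇒(ii) follows from Lemma 3.1 and Theorem 3.1. For the converse, we consider two cases.

*Case 1: $n\ge3$.* Let $f_0$, $a$, $b$ be as in Example 4.1. If $E=\emptyset$, take $f=f_0$. Otherwise, write $E=\bigcup_{j\ge1}E_j$ with each $E_j$ closed and non-empty. Put $\lambda_j=1+d_{E_j}$, which takes values in $[1,3]$ on $\Sigma$, and define
$$\varphi_j(tu)=\Big(\frac{t}{\lambda_j(u)b(u)}-1\Big)_++\Big(1-\frac{\lambda_j(u)t}{a(u)}\Big)_+,\qquad f=f_0+\sum_{j\ge1}2^{-j}\varphi_j .$$
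Each $\varphi_j$ is continuous and CAR, equals $1$ at the origin, vanishes on $S$, and is 3-Lipschitz on each ray. So $f$ is continuous and CAR, and has the same solution set as $f_0$. It has a global error bound because $f\ge f_0$.

If $u\in E_j$, then $\varphi_j$ makes both $\sigma^\pm(u)$ positive. If $u\notin E$, then each $t\mapsto\varphi_j(tu)$ vanishes near $S_u$. By dominated convergence, $f$ and $f_0$ then have the same slopes $\sigma^\pm(u)$, one of which is zero. Hence $G_f=E$.

*Case 2: $n=2$.* Fix $u_0\in E$. Write $\Sigma\setminus E=\bigcap_{j\ge1}U_j$, where the $U_j$ are decreasing open sets that omit $u_0$ and have length at most $2^{-j}$. The function $W=1+\sum_j\mathbf 1_{U_j}$ is l.s.c. and is finite exactly on $E$. Moreover, $W(u_0)=1$ and $\int_\Sigma W<8$.

Let $q(u)$ be the smaller of the integrals of $W$ over the two arcs from $u$ to $u_0$, with $q(u_0)=0$. Then $b=6-q$ is continuous, with values in $[2,6]$. Define
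$$H(u,\tau)=\max_{\|v-u\|\le\tau}\frac1{W(v)},\qquad P(u,s)=\int_0^sH(u,\tau)\,d\tau,\qquad f(tu)=P\big(u,(t-b(u))_+\big).$$
For $\tau>0$, $H(u,\tau)$ lies in $(0,1]$ and is non-decreasing in $\tau$. So $f$ is CAR and $S_u=[0,b(u)]$. The inequality $H(v,\tau)\le H(u,\tau+\|u-v\|)$ gives $|P(u,s)-P(v,s)|\le\|u-v\|$, so $f$ is continuous. Since $1/W$ is upper semi-continuous, $\sigma^+(u)=1/W(u)$. Thus $G_f=E$.

It remains to check the global error bound. Let $s=t-b(u)>0$ and $s'=\min\{s,q(u)\}$. Let $\gamma$ parametrize the minimizing arc from $u$ to $u_0$ by arc length, and put $\tau(\ell)=\int_0^\ell W\circ\gamma\ge\ell$. Choose $\ell_1$ with $\tau(\ell_1)=s'$, and let $v=\gamma(\ell_1)$. Then $q(v)\le q(u)-s'$, so $(b(u)+s')v\in S$. Since $H(u,\tau(\ell))\ge1/W(\gamma(\ell))$ and $W$ is finite almost everywhere,
$$P(u,s')=\int_0^{\ell_1}H(u,\tau(\ell))\,W(\gamma(\ell))\,d\ell\ge\ell_1\ge\|u-v\| .$$
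If $s>s'$, then $s'=q(u)\ge\|u-u_0\|$, so $H(u,\cdot)=1$ on $[s',s]$. In either case $f(tu)=P(u,s')+s-s'$, and therefore
$$\|tu-(b(u)+s')v\|\le s-s'+6\|u-v\|\le6f(tu). \tag{5.1}$$
This proves the error bound. $\square$

Finally, continuity cannot be weakened to lower semi-continuity in Theorem 3.1.

**Example 5.1.** There is an l.s.c. CAR function $f:\mathbb R^2\to\mathbb R$ with a global error bound, $D_f=\Sigma$ and $G_f=\emptyset$.

Let $Z_0=\emptyset$. For $k\ge1$, let $Z_k$ be the set of $4^k$-th roots of unity, and let $V_k$ be its open $8^{-k}$-neighbourhood in $\Sigma$. Then $Y=\bigcap_l\bigcup_{k\ge l}V_k$ is a null $G_\delta$ set containing every $Z_k$. Let $f_1$ be the function from Case 2 above for $E=\Sigma\setminus Y$.

Let $c_k$ be the l.s.c. function on $\Sigma$ equal to $0$ on $Z_{k-1}$, to $1$ on $V_k\setminus Z_{k-1}$, and to $2^{-k}$ elsewhere. Put
$$f_2(tu)=\max\Big\{4(1-t)_+,\ \sup_{k\ge1}c_k(u)(2-2^{-k}-t)_+\Big\},\qquad f=f_1+f_2 .$$
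Since $f_2(x)=4(1-\|x\|)$ near the origin, $f$ is well defined, l.s.c. and CAR. We have $f=f_2$ for $\|x\|\le2$, and $f=f_1$ for $\|x\|\ge2$. Also, $a(u)=2-2^{-k}$ on $Z_k\setminus Z_{k-1}$, and $a(u)=2$ off $\bigcup_kZ_k$.

For $t\ge2$, the error bound follows from (5.1). Let $t<a(u)$. If $u\in Z_k\setminus Z_{k-1}$, then $f(tu)\ge a(u)-t\ge d_S(tu)$. If $u$ lies in no $Z_j$, choose $k\ge1$ with $2^{1-k}<2-t\le2^{2-k}$, so that $f(tu)\ge4^{-k}$. For $k\le2$, we have $d_S(tu)\le2\le32f(tu)$. For $k\ge3$, some $v\in Z_{k-2}$ satisfies $\|v-u\|\le\pi4^{2-k}$. Then $tv\in S$, so $d_S(tu)\le32\pi f(tu)$. Thus $f$ has a global error bound.

For $u\in Y$, we have $\sigma^+(u)=0$. For $u\notin Y$, we have $c_k(u)\to0$, and hence
$$\frac{f((2-s)u)}{s}\le\sup\{c_k(u):2^{-k}<s\}\to0\quad\text{as } s\downarrow0 .$$
So $\sigma^-(u)=0$, and $G_f=\emptyset$.
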